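\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xh}[1]{\hat x^{(#1)}}
\newcommand{\cA}{\mathcal A}
\allowdisplaybreaks

\begin{document}

\title{Quasi-optimality for all moments:\\ a product criterion and its optimal tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauer and Rei{\ss} proved an oracle inequality for the quasi-optimality criterion. It concerns low moments of the error of spectral cut-off, when bias and variance behave geometrically. We replace the distance to the next estimator by the product of the distances to all other estimators. The new rule needs neither the level nor the colour of the noise, and it satisfies the oracle inequality for every moment under weaker assumptions. Its error relative to the oracle risk has a log-normal tail, with an exponent that no estimator can improve. The result also covers fixed solutions, severely ill-posed problems with logarithmic rates, and Tikhonov regularization.
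\end{abstract}

\section{Introduction}

Let $A$ be a compact operator on a Hilbert space, and suppose that $x$ is to be reconstructed from a noisy observation of $Ax$. A regularization scheme provides estimators $\xh1,\xh2,\dots$ with increasing variance $s(n)$ and decreasing squared bias $b(n)$. If little is known about the noise, a popular way to select one of them is the quasi-optimality criterion \citep{TA},
\[
\norm{\xh{n+1}-\xh n}\to\min_n.
\]
By a theorem of \citet{Bak}, no rule that ignores the noise level converges in the worst case. The average case is more favourable. \citet{BR} study spectral cut-off with Gaussian noise and a centred Gaussian prior. They assume
\begin{equation}\label{EqBR}
1<c_s\le\frac{s(n+1)}{s(n)}\le C_s,\qquad 1<c_b\le\frac{b(n)}{b(n+1)}\le C_b .
\end{equation}
Write $R_\alpha(\hat x)=\E[\norm{\hat x-x}^\alpha]^{1/\alpha}$, and let $r\ge1$ bound from below the effective number of coefficients between two cut-off points, see \eqref{Eqr}. For the minimizer $n^*$ of the criterion above, their main theorem states that
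\begin{equation}\label{EqOld}
R_\alpha(\xh{n^*})\le K\min_nR_\alpha(\xh n)\qquad\text{if}\quad
\alpha<r\min\Big(\frac{\log c_b}{\log C_b},\frac{\log c_s}{\log C_s}\Big).
\end{equation}
Thus even the mean squared error is covered only after a suitable subsampling, which depends on unknown constants. Some restriction on $\alpha$ is unavoidable for $n^*$, because one accidentally small distance misleads the criterion (Example~\ref{ExFail}).

We show that the restriction disappears if all distances are used. For finitely many estimators, the basic form of our rule is
\begin{equation}\label{EqProd}
\prod_{m\ne n}\norm{\xh m-\xh n}\to\min_n .
\end{equation}
Its minimizer $n^\circ$ satisfies, for every $\kappa<r/\log C_s$,
\[
\PP\Big(\norm{\xh{n^\circ}-x}>t\min_nR_2(\xh n)\Big)\le Ke^{-\kappa(\log t)^2},\qquad t\ge1 .
\]
Hence the oracle inequality in \eqref{EqOld} holds for all $\alpha>0$, even if $r=1$. The constant $C_b$ is no longer needed, and $c_s,c_b>1$ give way to a monotonicity condition which admits arbitrarily slow decay of the bias. The solution may be deterministic, and spectral cut-off may be replaced by other filters. Conversely, no estimator achieves such a bound with $\kappa>r/\log C_s$, even under \eqref{EqBR}.

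Quasi-optimality has been analysed further by \citet{BK08} and \citet{KN}; see \citet{BK09} for a survey. The theory of \citet{KN} rests on a Muckenhoupt-type condition on the noise. \citet{KPP} show that Gaussian noise satisfies this condition almost surely in mildly ill-posed problems, but not in severely ill-posed ones. When the noise is known to be white, other methods apply. \citet{Gol} obtains oracle inequalities for ordered smoothers with unknown noise level. \citet{Jahn} proves convergence in probability of a modified heuristic discrepancy principle for all operators and solutions, and an oracle inequality with high probability for polynomial spectra and priors. In these works whiteness is essential; we do not assume it.

The idea of looking beyond neighbouring estimators appears in the hardened balancing principle of \citet{Bauer}. Closest in spirit to \eqref{EqProd} are the area rules of \citet{RH}, which choose among the local minima of the quasi-optimality function by the area of the surrounding valley in a log-log plot. A similar area drives our proof. We are not aware of earlier uses of \eqref{EqProd}, or of upper or lower tail bounds of the above kind.

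Section~\ref{SecFrame} introduces the model and the rule. The results are stated in Section~\ref{SecAn} and specialized to standard problems in Section~\ref{SecApp}. Section~\ref{SecPersp} lists open points, and Section~\ref{SecProofs} contains the proofs.

\section{The framework}\label{SecFrame}

\subsection{Observations and estimators}

Let $A$ be self-adjoint with eigenvalues $\lambda(k)\downarrow0$ and orthonormal eigenbasis $(u_k)$. Dividing the $k$-th coefficient of the data by $\lambda(k)$ leads to
\[
\tilde x_k=x_k+\sigma(k)\xi_k,\qquad k\ge1,
\]
with independent standard normal $\xi_k$ and unknown $\sigma(k)>0$. The coefficients $x_k$ of $x$ are normal, independent of each other and of the noise. Their means are arbitrary and their variances may vanish, so both a centred Gaussian prior and a fixed $x$ are included. We put $\gamma(k)^2=\E[x_k^2]$ and suppose that this sequence is summable with infinitely many nonzero terms.

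Fix integers $0=\ell(0)<\ell(1)<\cdots$, for instance $\ell(n)=n$. \emph{Block $j$} consists of the indices $\ell(j)<k\le\ell(j+1)$. For $n,j\ge1$ set
\[
s(n)=\sum_{k\le\ell(n)}\sigma(k)^2,\qquad b(n)=\sum_{k>\ell(n)}\gamma(k)^2,\qquad \rho(n)=\max(s(n),b(n)),
\]
\[
D_j=\sum_{k\in\text{block }j}\tilde x_k^2,\qquad v_j=\E[D_j]=s(j+1)-s(j)+b(j)-b(j+1).
\]
The $D_j$ are independent and almost surely positive. Throughout, $r\ge1$ is a number with
\begin{equation}\label{Eqr}
v_j\ge r\max_{k\in\text{block }j}\big(\sigma(k)^2+\gamma(k)^2\big)\qquad\text{for all }j\ge1 .
\end{equation}
One may always take $r=1$. Our estimators have the form
\[
\xh n=\sum_{k\ge1}\varphi_n(k)\tilde x_ku_k,\qquad n\ge1,
\]
with deterministic filters $\varphi_n$. Spectral cut-off is the case $\varphi_n(k)=\mathbf 1\{k\le\ell(n)\}$.

\subsection{Assumptions}

We fix weights $w_j\in(0,1]$ with $\sum_jw_j=\infty$. The main case is $w_j\equiv1$; other weights can take the place of subsampling. Define the relative rates of growth and decay
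\[
h_s(j)=\min\Big(1,\frac{s(j+1)-s(j)}{w_j\,s(j+1)}\Big),\qquad
h_b(j)=\min\Big(1,\frac{b(j)-b(j+1)}{w_j\,b(j)}\Big).
\]

\begin{assumption}[regular growth and decay]\label{AssReg}
There are $C_s>1$ and $H\ge1$ such that for all $1\le m\le n$
\[
s(n+1)\le C_s^{w_n}s(n),\qquad h_s(m)\le Hh_s(n),\qquad h_b(n)\le Hh_b(m).
\]
\end{assumption}

\begin{example}\label{ExBR}
The last two inequalities hold whenever $h_s,h_b\ge1/H$. So \eqref{EqBR} implies Assumption~\ref{AssReg} with $w_j\equiv1$ and $1/H=1-1/\min(c_s,c_b)$, whatever the value of $C_b$. For fixed $x$, a positive lower bound on $h_b$ is akin to the regularity condition of \citet{KN} and the polished tail condition of \citet{SVZ}. Here $h_b$ may also tend to zero. For $w_j\equiv1$, every log-convex sequence $b$ is admitted.
\end{example}

\begin{assumption}[filter]\label{AssFilter}
We have $0=\varphi_0\le\varphi_1\le\varphi_2\le\dots\le1$, and there are $c_\varphi,C_\varphi>0$ with
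\[
\varphi_{j+1}-\varphi_j\ge c_\varphi\text{ on block }j\quad(j\ge0),\qquad
R_2(\xh n)^2\le C_\varphi\big(s(n)+b(n)\big)\quad(n\ge1).
\]
\end{assumption}

Spectral cut-off satisfies this with $c_\varphi=C_\varphi=1$. Write $d(m,n)=\norm{\xh m-\xh n}$. Comparing coefficients shows that
\begin{equation}\label{EqDist}
d(m,n)^2\ge c_\varphi^2\sum_{j=m}^{n-1}D_j,\qquad d(m',n')\le d(m,n)\qquad(m\le m'\le n'\le n).
\end{equation}

\subsection{Choosing the regularization parameter}

\begin{definition}[product criterion]\label{DefRule}
Put $d_j(n)=d(j,n)$ for $j<n$ and $d_j(n)=d(n,j+1)$ for $j\ge n$. We let $n^\circ$ be the smallest minimizer of
\[
Q(n)=\sum_{j\ge1}w_j\log\frac{d_j(n)}{d_j(1)},\qquad n\ge1 .
\]
\end{definition}

As $j$ varies, $d_j(n)$ runs through the distances from $\xh n$ to all other estimators. The denominators do not depend on $n$ and only serve to make the series converge. For $w_j\equiv1$ we thus recover \eqref{EqProd}. The rule is computed from the estimators and the weights alone. It involves none of $\sigma,\gamma,r,C_s,H$.

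\subsection{Intuition for the proof}

Take $w_j\equiv1$ and let the oracle risk be one. Since the variance grows at most by the factor $C_s$ per step, the estimators following the oracle lie at distances of order at most $C_s^{1/2},C_s,C_s^{3/2},\dots$ from it. A competitor with error $t$ is at distance about $t$ from all of those which are close to $x$. This raises its value of $Q$ by about
\[
\sum_{i\ge1}\big(\log t-\tfrac i2\log C_s\big)_+\approx\frac{(\log t)^2}{\log C_s},
\]
the area of a triangle in the valley of the logarithmic risk curve. To make up for it, the competitor needs an equally tight cluster of its own, that is, unusually small $D_j$. Shrinking one $\sqrt{D_j}$ by a factor $e^{-z}$ has probability at most of order $e^{-rz}$. By independence, the total probability should be about $\exp(-r(\log t)^2/\log C_s)$.

When the bias decays slowly, the number of competitors is not bounded and a union bound is useless. We avoid it by an inequality of Hardy type, which dominates the clusters of all competitors by one sum of independent variables.

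\section{The mathematical analysis}\label{SecAn}

Assumptions~\ref{AssReg} and~\ref{AssFilter} are in force from now on. They imply $s(n)\to\infty$, see \eqref{EqRates} below. Let $p$ be a minimizer of $\rho$, and let $R=\min_nR_2(\xh n)$ be the oracle risk.

\subsection{Risk for different moments}

\begin{lemma}\label{LemRisk}
With an absolute constant $C$ we have for all $n\ge1$ and $\alpha>0$
\[
c_\varphi^2\rho(n)\le R_2(\xh n)^2\le2C_\varphi\rho(n),\qquad
e^{-3/2}\le\frac{R_\alpha(\xh n)}{R_2(\xh n)}\le C\sqrt{1+\alpha}.
\]
\end{lemma}

So all moments of the oracle error have the order $\sqrt{\rho(p)}$. Classical quasi-optimality does not share this property.

\begin{example}\label{ExFail}
Consider spectral cut-off and a centred prior under \eqref{EqBR}. Let $\sigma=\delta\sigma_0$ with $\delta\to0$, so that $\rho(p)\to0$, and put $\beta=\ell(2)-\ell(1)$. We have $v_j\gtrsim\rho(j)$, and $\rho$ grows geometrically away from $p$. By Lemma~\ref{LemDev} below, for small $c>0$ the event
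\[
\Big\{D_j>c\rho(p)\text{ for all }j\ge2,\quad\sum_{k>\ell(2)}x_k^2>c\,b(2)\Big\}
\]
has probability at least $1/2$. Independently, $D_1<c\rho(p)$ holds with probability $\gtrsim\rho(p)^{\beta/2}$. If both occur, then $n^*=1$ and the squared error exceeds $c\,b(2)$. Hence $R_\alpha(\xh{n^*})/\sqrt{\rho(p)}\to\infty$ for every $\alpha>\beta$.
\end{example}

\subsection{Main result}

The key estimate treats all competitors of $p$ at once.

\begin{proposition}\label{PropTail}
Almost surely, every series $Q(n)$ converges absolutely and $\norm{\xh n-x}\to\infty$. For $0<\kappa<r/\log C_s$ there is $K=K(\kappa,r,C_s,H,c_\varphi,C_\varphi)$ such that for $t\ge1$
\[
\PP\Big(\exists\,n:\ Q(n)\le Q(p),\ \norm{\xh n-x}>t\sqrt{\rho(p)}\Big)\le Ke^{-\kappa(\log t)^2}.
\]
\end{proposition}

\begin{theorem}\label{ThmMain}
Suppose that Assumptions~\ref{AssReg} and~\ref{AssFilter} hold and that $0<\kappa<r/\log C_s$. Then $n^\circ$ exists almost surely, and
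\begin{align}
\PP\big(\norm{\xh{n^\circ}-x}>tR\big)&\le Ke^{-\kappa(\log t)^2}&&\text{for all }t\ge1,\label{EqTail}\\
R_\alpha(\xh{n^\circ})&\le Ke^{\alpha/(4\kappa)}\min_nR_\alpha(\xh n)&&\text{for all }\alpha>0.\label{EqMom}
\end{align}
The constant $K$ depends only on $\kappa,r,C_s,H,c_\varphi,C_\varphi$.
\end{theorem}

By Example~\ref{ExBR}, the theorem applies to every model treated by \citet{BR}. It is non-asymptotic and has no additive remainder.

\begin{remark}\label{RemFinite}
Finitely many estimators suffice. If $s(N)\ge b(1)$, the theorem holds with the same $K$ for the minimizer of $\sum_{j<N}w_j\log d_j(n)$ over $n\le N$.
\end{remark}

In their simulations, \citet{BR} divide the error by the smallest error attainable for the same data. They point out that this is more demanding than a comparison of risks. For the product criterion this ratio is controlled too.

\begin{corollary}\label{CorEff}
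Consider spectral cut-off under \eqref{EqBR}, with $s(1)\le b(1)$ and $w_j\equiv1$. Then for all $\alpha>0$
\[
\E\bigg[\bigg(\frac{\norm{\xh{n^\circ}-x}}{\min_n\norm{\xh n-x}}\bigg)^{\!\alpha}\bigg]\le K(\alpha,c_s,C_s,c_b,C_b).
\]
\end{corollary}

\subsection{Optimality}

Let $r\in\N$ and consider spectral cut-off with $\ell(n)=rn$. Denote by $\mathcal M=\mathcal M(r,c_s,C_s,c_b,C_b)$ the class of models with a centred prior which satisfy \eqref{EqBR} and $s(1)\le b(1)$, and in which $\sigma$ and $\gamma$ are constant on each block. Then \eqref{Eqr} holds with equality, and Theorem~\ref{ThmMain} with $w_j\equiv1$ applies uniformly over $\mathcal M$.

\begin{theorem}\label{ThmLower}
For $r\in\N$, $C_s>1$ and $\kappa>r/\log C_s$ there are $c_s,c_b,C_b$ such that for all sufficiently large $t$ and $\alpha$
\[
\inf_{\hat x}\sup_{\mathcal M}\PP\big(\norm{\hat x-x}>tR\big)\ge e^{-\kappa(\log t)^2},\qquad
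\inf_{\hat x}\sup_{\mathcal M}\frac{R_\alpha(\hat x)}{\min_nR_\alpha(\xh n)}\ge\frac{c}{\sqrt\alpha}\,e^{\alpha/(4\kappa)} .
\]
Here $c>0$ is absolute, and the infima extend over all measurable functions of the data.
\end{theorem}

Thus $r/\log C_s$ is the critical exponent in \eqref{EqTail} and \eqref{EqMom}, among all bounds in which $c_s,c_b,C_b$ enter only through the factor $K$. The product criterion attains every exponent below it without knowing $r$ or $C_s$.

\section{Application}\label{SecApp}

In the following cases Theorem~\ref{ThmMain} holds with constants independent of the noise level $\delta$. A condition on $\gamma(k)$ may be read as one on the prior or, for fixed $x$, as one on $|x_k|$.

\subsection{Moderately ill-posed problems without subsampling}

Let $\sigma(k)\asymp\delta k^\nu$ and $\gamma(k)\asymp k^{-\mu}$ with $\nu>-1/2$ and $\mu>1/2$. Use spectral cut-off with $\ell(n)=n$ and $w_j=1/j$. The relative increments of $s$ and $b$ have order $1/j$. Hence $h_s$ and $h_b$ are bounded below and $\log(s(j+1)/s(j))\lesssim w_j$. One rule is therefore order optimal for all $\delta,\nu,\mu$ and all moments. Note that $\nu$ contains the unknown colour of the noise.

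\subsection{Severely ill-posed problems}

Let $\sigma(k)\asymp\delta e^{\nu k}$ and $\gamma(k)\asymp k^{-\mu}$ with $\nu>0$ and $\mu>1/2$. No subsampling satisfies \eqref{EqBR}: a finite $C_s$ forces bounded gaps $\ell(n+1)-\ell(n)$, whereas $c_b>1$ forces exponential growth of $\ell$. With $\ell(n)=n$ and $w_j\equiv1$, however, we have $s(j+1)\lesssim s(j)$, $h_s(j)\asymp1$ and $h_b(j)\asymp1/j$. So Assumption~\ref{AssReg} holds, and spectral cut-off at $n^\circ$ attains the oracle rate $(\log\delta^{-1})^{1/2-\mu}$ in every moment.

\subsection{Tikhonov regularization}

Let $\lambda(k)\asymp k^{-\nu}$, $\sigma(k)\asymp\delta k^\nu$ and $\gamma(k)\asymp k^{-\mu}$. We assume $\nu>1/2$, which makes the variance finite, and $1/2<\mu<2\nu+1/2$, which excludes saturation. For $q\in(0,1)$ take
\[
\varphi_n(k)=\frac{\lambda(k)^2}{\lambda(k)^2+q^n},\qquad w_j\equiv1.
\]
The blocks now enter only the analysis. Choose $\ell(n)=\lceil\ell_0q^{-n/(2\nu)}\rceil$ for $n\ge1$, with $\ell_0$ so large that $\ell(n+1)/\ell(n)$ is bounded away from one. Then \eqref{EqBR} holds. On block $j$ we have $\lambda(k)^2\asymp q^j$, whence $\varphi_{j+1}-\varphi_j\gtrsim1$. Moreover $\varphi_n(k)\lesssim(\ell(n)/k)^{2\nu}$ and $1-\varphi_n(k)\lesssim(k/\ell(n))^{2\nu}$, so that
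\[
R_2(\xh n)^2\lesssim s(n)+b(n)+\delta^2\ell(n)^{4\nu}\!\sum_{k>\ell(n)}\!k^{-2\nu}+\ell(n)^{-4\nu}\!\sum_{k\le\ell(n)}\!k^{4\nu-2\mu}\lesssim s(n)+b(n).
\]
This verifies Assumption~\ref{AssFilter}.

\section{Perspectives}\label{SecPersp}

The exponent in Theorem~\ref{ThmMain} is sharp, but we have not optimized the factor $K$, and we have not tested the rule numerically. Our proof uses the independence of the blocks in an essential way. It does not cover noise that is correlated in the eigenbasis, nor saturated filters.

\section{Proofs}\label{SecProofs}

We begin with two auxiliary results. The first adapts the deviation lemma of \citet{BR} to arbitrary means.

\begin{lemma}\label{LemDev}
Let $S=\sum_kg_k^2$ with independent, possibly degenerate, normal variables $g_k$. Suppose that $a_k=\E[g_k^2]$ satisfies $\sum_ka_k=1$ and $a_k\le1/r$ for some $r\ge1$. Then for $z>0$
\[
\PP(S\le z)\le(ez)^{r/2},\qquad\PP(S\ge z)\le3e^{-z/4}.
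\]
\end{lemma}

\begin{proof}
For $g\sim N(m,v)$ and $1+2uv>0$ we have
\[
\E[e^{-ug^2}]=(1+2uv)^{-1/2}\exp\big(-um^2/(1+2uv)\big).
\]
For $u>0$ this is at most $(1+2u(v+m^2))^{-1/2}$, since $e^{-y}\le(1+2y)^{-1/2}$ for $y\ge0$. Concavity gives $\log(1+2ua_k)\ge ra_k\log(1+2u/r)$. Hence $\PP(S\le z)\le e^{uz}(1+2u/r)^{-r/2}$, and $u=r/(2z)$ yields the first bound. If $m^2+v=1$, the formula with $u=-1/4$ gives $\E[e^{g^2/4}]\le\sqrt{2e}<3$. By convexity $\E[e^{S/4}]\le3$, which implies the second bound.
\end{proof}

The second lemma is deterministic. Its proof combines Jensen's inequality with Fubini's theorem, as in the usual proof of the Hardy--Knopp inequality.

\begin{lemma}\label{LemHardy}
Let $f(y)=\log(1+By^{-1/2})$ with $B>0$, and let $W>0$, $\eta\in(0,1)$. For finite or infinite sequences of positive numbers $a_k,w_k$ we have
\[
\sum_kw_kf(a_1+\dots+a_k)\le\frac1{1-\eta}\Big(\sum_kw_kf(Wa_k/w_k)+\frac W{2\eta}\Big).
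\]
\end{lemma}

\begin{proof}
The function $f$ is positive, decreasing and convex. Divide $(0,T)$, $T=\sum_kw_k$, into consecutive intervals of lengths $w_k$, and let $g=a_k/w_k$ on the $k$-th one. The left-hand side is at most $\int_0^Tf(\int_0^zg)\,dz$. Put $\omega(z)=\min(\eta z,W)$. By monotonicity and Jensen's inequality,
\[
f\Big(\int_0^zg\Big)\le f\Big(\int_{z-\omega(z)}^zg\Big)
\le\int_{z-\omega(z)}^z\frac{f(\omega(z)g(y))}{\omega(z)}\,dy
\le\int_{z-\omega(z)}^z\frac{f(\omega(y)g(y))}{\omega(y)}\,dy .
\]
For fixed $y$, the set of $z$ with $z-\omega(z)\le y\le z$ has length at most $\min(\eta y/(1-\eta),W)\le\omega(y)/(1-\eta)$. Integration over $z$ therefore gives the bound $(1-\eta)^{-1}\int_0^Tf(\omega(y)g(y))\,dy$. It remains to note that $f(\omega g)\le f(Wg)+\frac12\log(W/\omega)$ and $\int_0^\infty\log(W/\omega(y))\,dy=W/\eta$.
\end{proof}

From now on we write $\Delta(n)=\norm{\xh n-x}$ and $a=\log C_s$. The definitions of $h_s$ and $h_b$ give
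\begin{equation}\label{EqRates}
\log\frac{s(j+1)}{s(j)}\ge w_jh_s(j),\qquad\log\frac{b(j)}{b(j+1)}\ge w_jh_b(j).
\end{equation}
If $h_s(j)\le1/2$, the first logarithm is also at most $2w_jh_s(j)$, and likewise for $b$. Since $h_s\ge h_s(1)/H>0$, we get $s(n)\to\infty$. Also $h_b(j)>0$ for every $j$, because otherwise $b$ would be constant from $j$ on.

\begin{proof}[Proof of Lemma~\ref{LemRisk}]
Assumption~\ref{AssFilter} gives $\varphi_n(k)\ge c_\varphi$ for $k\le\ell(n)$ and $1-\varphi_n(k)\ge c_\varphi$ for $k>\ell(n)$. The bounds for $R_2$ follow. Lemma~\ref{LemDev} with $r=1$ applies to $S=\Delta(n)^2/R_2(\xh n)^2$. Its second bound gives the upper estimate for $R_\alpha$. Its first bound gives $\E[\log S]\ge-\int_0^\infty\min(1,e^{(1-y)/2})\,dy=-3$, so $\E[S^{\alpha/2}]^{1/\alpha}\ge e^{-3/2}$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropTail}]
By scaling we may assume $\rho(p)=1$. Fix $\theta\in[1/2,r)$ with $\theta>\kappa a$. Let $\eta\in(0,1/8]$, to be chosen in Step~5, and put
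\[
L=\log t,\qquad\tau=t^{2-4\eta}.
\]
Constants $C,C_1,c_0$ depend only on $\theta,r,C_s,H,c_\varphi,C_\varphi$. We take $t\ge t_0$, where $t_0$ depends on these quantities and on $\kappa,\eta$.

The sublevel sets of $\rho$ are finite intervals. Write
\[
I=\{n:\rho(n)\le\tau\}=\{i_0,\dots,i_1\}\ni p .
\]
Since $s(p),b(p)\le1$, we have $s(i_1+1)>\tau$, and $b(i_0-1)>\tau$ if $i_0>1$. Call a block $j\ge1$ \emph{inner} if $i_0\le j<i_1$, and \emph{outer} otherwise. Define $W\ge1$ by
\[
1/W=\min\big(h_s(i_1),h_b(i_0-1)\big),
\]
omitting the second entry if $i_0=1$. With $f(y)=\log(1+3t/(c_\varphi\sqrt y))$ set
\[
Y_n=\sum_{j\text{ outer}}w_j\log\Big(1+\frac{3t}{d_j(n)}\Big),\qquad
Z=\sum_{j\text{ outer}}w_jf(WD_j/w_j).
\]

\emph{Step 1: a bound that is uniform in $n$.}
List the outer blocks $j\ge n$ in increasing order as $j_1,j_2,\dots$. By \eqref{EqDist}, $d_{j_k}(n)^2\ge c_\varphi^2(D_{j_1}+\dots+D_{j_k})$. The same is true for the outer blocks $j<n$, listed in decreasing order. Applying Lemma~\ref{LemHardy} to both lists, we obtain
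\begin{equation}\label{EqY}
\sup_{n\ge1}Y_n\le\frac{Z+W/\eta}{1-\eta}.
\end{equation}

\emph{Step 2: an exponential moment.}
We claim that
\begin{equation}\label{EqZ}
\log\E[e^{\theta Z}]\le C_1W(1+\eta L)^2 .
\end{equation}
For $j\ge i_1$ let $z_j=w_{i_1}+\dots+w_j$. For these $j$, Assumption~\ref{AssReg} gives $h_s(j)\ge1/(HW)$. By \eqref{EqRates} it follows that $s(j+1)\ge\tau e^{(z_j-1)/(HW)}$. As $v_j\ge w_jh_s(j)s(j+1)$, we find
\begin{equation}\label{Eqv}
\frac{Wv_j}{w_j}\ge\frac{\tau}{eH}\,e^{z_j/(HW)}.
\end{equation}
For $j<i_0$ let $z_j=w_j+\dots+w_{i_0-1}$. Then $h_b(j)\ge1/(HW)$, $b(j)\ge\tau e^{(z_j-1)/(HW)}$ and $v_j\ge w_jh_b(j)b(j)$, so \eqref{Eqv} holds again. With $U_j=(v_j/D_j)^{1/2}$ we can thus write, for every outer $j$,
\[
f(WD_j/w_j)=\log(1+y_jU_j),\qquad 0<y_j\le Ct^{2\eta}e^{-z_j/(2HW)},
\]
where $y_j$ is deterministic.

By \eqref{Eqr} and Lemma~\ref{LemDev}, $\PP(U_j\ge z)\le e^{r/2}z^{-r}$. Since $\theta<r$, this gives $\E[(1+U_j)^\theta]\le C$. For $y\ge1$ we have $(1+yU_j)^\theta\le y^\theta(1+U_j)^\theta$. For $y\le1$ we have $(1+yU_j)^\theta\le1+\sqrt y\,(1+U_j)^\theta$, by convexity if $\theta\ge1$ and by subadditivity if $1/2\le\theta<1$. Hence
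\[
\log\E[(1+yU_j)^\theta]\le C\log(1+\sqrt y)\qquad\text{for all }y>0 .
\]
Now use independence and, as $w_j\le1$, Jensen's inequality. With $M=Ct^\eta\ge1$,
\begin{align*}
\log\E[e^{\theta Z}]&\le\sum_{j\text{ outer}}w_j\log\E[(1+y_jU_j)^\theta]
\le C\sum_{j\text{ outer}}w_j\log\big(1+Me^{-z_j/(4HW)}\big)\\
&\le2C\int_0^\infty\log\big(1+Me^{-z/(4HW)}\big)\,dz\le8CHW(1+\log M)^2 .
\end{align*}
The passage to the integral is valid because on each side of $I$ the sum is a lower Riemann sum. This proves \eqref{EqZ}.

For any fixed $t$, \eqref{EqY} and \eqref{EqZ} show that almost surely all $Y_n$ are finite. For $j\ge n$ we have $d_j(n)\le d_j(1)\le d_j(n)+d(1,n)$, and therefore
\[
0\le\log\frac{d_j(1)}{d_j(n)}\le\max\Big(1,\frac{d(1,n)}{3t}\Big)\log\Big(1+\frac{3t}{d_j(n)}\Big).
\]
So $Q(n)$ converges absolutely. Moreover, $Y_1<\infty$ and $\sum_jw_j=\infty$ force the increasing sequence $d(1,j+1)$ to diverge. Hence $\Delta(n)\to\infty$.

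\emph{Step 3: the area of the valley.}
Put $j'=j$ for $j<p$ and $j'=j+1$ for $j\ge p$, so that $d_j(p)=d(p,j')$. Consider the deterministic sum of nonnegative terms
\[
\cA=\frac12\sum_{j\text{ inner}}w_j\log\frac\tau{\rho(j')}.
\]
We claim that
\begin{equation}\label{EqArea}
\cA\ge(1-4\eta)L^2/a\qquad\text{and}\qquad\cA\ge c_0WL^2 .
\end{equation}
Suppose that $\log(s(j+1)/s(j))\le a'w_j$ for $p\le j\le i_1$, with some $a'>0$. Writing $\zeta_j=w_p+\dots+w_j$, we get $\log\rho(j+1)\le a'\zeta_j$ for these $j$. In particular $a'\zeta_{i_1}>\log\tau$. Since $w_j\le1$, it follows that
\begin{equation}\label{EqTriangle}
\cA\ge\frac12\sum_{j=p}^{i_1}w_j(\log\tau-a'\zeta_j)_+
\ge\frac12\int_0^\infty\big(\log\tau-a'(z+1)\big)_+dz=\frac{(\log\tau-a')_+^2}{4a'}.
\end{equation}
The final bound also holds if instead $i_0>1$ and $\log(b(j)/b(j+1))\le a'w_j$ for $i_0-1\le j<p$. In that case use $\zeta_j=w_j+\dots+w_{p-1}$ and $\log\rho(j)\le a'\zeta_j$.

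By Assumption~\ref{AssReg} we may take $a'=a$. For large $t$ this gives the first claim in \eqref{EqArea}. If $W<2H$, it implies $\cA\ge WL^2/(4Ha)$. Now let $W\ge2H$. Depending on which entry defines $W$, either $h_s(j)\le H/W\le1/2$ for all $j\le i_1$, or $h_b(j)\le H/W\le1/2$ for all $j\ge i_0-1$. By the remark after \eqref{EqRates}, we may then take $a'=2H/W\le1$ in \eqref{EqTriangle}. As $\log\tau-1\ge L$ for $L\ge2$, this gives $\cA\ge WL^2/(8H)$ and completes the proof of \eqref{EqArea}.

\emph{Step 4: the errors inside $I$.}
Let $G$ be the event that $\Delta(m)\le t^\eta\sqrt{\rho(m)}$ for all $m\in I$. For $y=2^i$, $0\le i\le\lceil\log_2\tau\rceil$, write $\{\rho\le y\}=\{n_1,\dots,n_2\}$. The filters are monotone, so
\[
\max_{n_1\le m\le n_2}\Delta(m)\le\Big(\sum_k\varphi_{n_2}(k)^2\sigma(k)^2\xi_k^2\Big)^{1/2}+\Big(\sum_k(1-\varphi_{n_1}(k))^2x_k^2\Big)^{1/2}.
\]
Each of the two terms has second moment at most $2C_\varphi y$. By Lemma~\ref{LemDev}, each exceeds $t^\eta\sqrt{y/8}$ with probability at most $3\exp(-t^{2\eta}/(64C_\varphi))$. Every $m\in I$ satisfies $y/2<\rho(m)\le y$ for one of these at most $2+3L$ values of $y$. Therefore, for large $t$,
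\begin{equation}\label{EqG}
\PP(G^c)\le6(2+3L)\exp\big(-t^{2\eta}/(64C_\varphi)\big)\le e^{-\kappa L^2}.
\end{equation}

\emph{Step 5: comparison with $p$.}
Let $t^\eta\ge4$. Suppose that $G$ occurs and that some $n$ satisfies $Q(n)\le Q(p)$ and $t<\Delta(n)\le2t$. On $G$ we have $\Delta(m)\le t^{1-\eta}\le t/4$ for $m\in I$. In particular $d(n,p)\le3t$.

If $j$ is inner, both $j$ and $j+1$ lie in $I$. Hence $d_j(n)\ge t/2$ and $d_j(p)\le2t^\eta\sqrt{\rho(j')}$, so that
\[
\frac{d_j(n)}{d_j(p)}\ge\frac{t^{1-\eta}}{4\sqrt{\rho(j')}}\ge\Big(\frac\tau{\rho(j')}\Big)^{1/2}.
\]
For outer $j$ we use $d_j(p)\le d_j(n)+3t$. Indeed, if $\min(n,p)\le j<\max(n,p)$, then $d_j(p)\le d(n,p)$ by \eqref{EqDist}. Otherwise $d_j(p)$ and $d_j(n)$ are distances to the same estimator, and the triangle inequality applies.

Summing over $j$ gives $0\ge Q(n)-Q(p)\ge\cA-Y_n$. By \eqref{EqY} we conclude that $Z\ge(1-\eta)\cA-W/\eta$, an event which does not depend on $n$. By Markov's inequality, \eqref{EqZ} and $W\le\cA/(c_0L^2)$, its probability is at most
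\[
\exp\bigg(-\cA\Big[\theta(1-\eta)-\frac{\theta/\eta+C_1(1+\eta L)^2}{c_0L^2}\Big]\bigg).
\]
As $L\to\infty$, the square bracket tends to $\theta(1-\eta)-C_1\eta^2/c_0$. Since $\theta>\kappa a$ and since $C_1,c_0$ do not depend on $\eta$, we can fix $\eta$ with
\[
(1-4\eta)\big(\theta(1-\eta)-C_1\eta^2/c_0\big)>\kappa a .
\]
The first bound in \eqref{EqArea} then makes the probability at most $e^{-\kappa L^2}$ for $t\ge t_0$. Together with \eqref{EqG},
\[
\PP\big(\exists\,n:\ Q(n)\le Q(p),\ t<\Delta(n)\le2t\big)\le2e^{-\kappa(\log t)^2},\qquad t\ge t_0 .
\]
Apply this to $2^it$ and sum over $i\ge0$, using $(\log(2^it))^2\ge(\log t)^2+(i\log2)^2$. The range $1\le t<t_0$ is covered by enlarging $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Letting $t\to\infty$ in Proposition~\ref{PropTail} shows that $\Delta$ is almost surely bounded on $\{n:Q(n)\le Q(p)\}$. Since $\Delta(n)\to\infty$, this set is finite. It contains $p$, so $n^\circ$ exists and belongs to it. By Lemma~\ref{LemRisk}, $R\ge c_\varphi\sqrt{\rho(p)}$. Applying the proposition at $c_\varphi t$ with an exponent in $(\kappa,r/a)$, and enlarging $K$, gives \eqref{EqTail}.

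For $\alpha\ge1$, integration of \eqref{EqTail} yields
\[
\E\big[(\Delta(n^\circ)/R)^\alpha\big]\le1+K\alpha\int_0^\infty e^{\alpha y-\kappa y^2}dy\le1+K\alpha\sqrt{\pi/\kappa}\;e^{\alpha^2/(4\kappa)} .
\]
Hence $R_\alpha(\xh{n^\circ})\le K'e^{\alpha/(4\kappa)}R$ with $K'$ independent of $\alpha$. For $\alpha<1$ use $R_\alpha\le R_1$. Finally, $R\le e^{3/2}\min_nR_\alpha(\xh n)$ by Lemma~\ref{LemRisk}, and \eqref{EqMom} follows.
\end{proof}

\begin{proof}[Proof of Remark~\ref{RemFinite}]
From $s(N)\ge b(1)$ we get $p\le N$ and $\rho(n)\le\rho(N)$ for all $n\le N$. Only Step~5 above has to be revisited. If $N\in I$, then all $n\le N$ lie in $I$, and on $G$ none of them has $\Delta(n)>t$. If $N\notin I$, then every inner block has $j<N$. So the truncation removes only outer blocks, and the difference of the criteria at $n$ and $p$ is still at least $\cA-Y_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorEff}]
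Let $m$ be the last index with $s(m)\le b(m)$. Then $b(m)\ge\rho(p)$ and $s(m+1)\ge\rho(p)$. Fix an integer $M>2\alpha$.

For $n\ge m+M$, $\Delta(n)^2$ dominates the sum of $\sigma(k)^2\xi_k^2$ over each of the blocks $m,\dots,m+M-1$. These $M$ sums are independent, with means at least $(1-1/c_s)\rho(p)$. For $n<m+M$, $\Delta(n)^2$ dominates the sum of $x_k^2$ over each of the blocks $m+M,\dots,m+2M-1$. These are independent too, with means at least $(1-1/c_b)C_b^{-2M}\rho(p)$. Lemma~\ref{LemDev} with $r=1$ now gives
\[
\PP\big(\min_n\Delta(n)\le z\sqrt{\rho(p)}\big)\le C(M,c_s,c_b,C_b)\,z^M,\qquad z>0 .
\]
Thus $\sqrt{\rho(p)}/\min_n\Delta(n)$ has a bounded moment of order $2\alpha$. So has $\Delta(n^\circ)/\sqrt{\rho(p)}$, by Theorem~\ref{ThmMain} with $r=1$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmLower}]
We use Le Cam's two-point method. A certain large coefficient will be noise in one model and signal in the other.

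\emph{The two models.}
Fix $0<\eta\le\min(1,a)/4$ and a large integer $J$. For $z\ge0$ put $V(z)=\frac a\eta((1+\eta)J-z)$ and
\begin{align*}
S_1(z)&=a(z-(1+\eta)J),&B_1(z)&=\min\{aJ-\eta(z-J),\,V(z)\},\\
S_0(z)&=\min\big\{az,\,\max\{aJ+\eta(z-J),\,S_1(z)\}\big\},&B_0(z)&=\min\{-\eta z,\,V(z)\}.
\end{align*}
Model $i\in\{0,1\}$ is defined by $s(n)=e^{S_i(n-1)}$ and $b(n)=e^{B_i(n-1)}$, with $\sigma,\gamma$ constant on blocks and $\gamma(k)^2=e^{B_i(0)}$ on block $0$. The slopes of $S_i$ lie in $[\eta,a]$, those of $-B_i$ lie in $[\eta,a/\eta]$, and $S_i(0)\le B_i(0)$. Hence both models belong to $\mathcal M$ with $c_s=c_b=e^\eta$ and $C_b=e^{a/\eta}$. On block $j\ge0$ we have
\begin{equation}\label{EqBlock}
\log\sigma(k)^2=S_i(j)+O_\eta(1),\qquad\log\gamma(k)^2=B_i(j)+O_\eta(1).
\end{equation}
Here and below, implied constants depend on $a$ and $r$, and on $\eta$ only where indicated.

Taking $n=1$ in model $0$ and $n=1+\lceil(1+\eta)J\rceil$ in model $1$ shows that $R^2\le1+C_s$ in both. For $z\ge3J$ we have $S_0=S_1$ and $B_0=B_1=V$. So the models agree on all blocks $j>3J$.

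\emph{Their overlap.}
Let $M_i=\max(S_i,B_i)$. Up to errors $O(\eta J)$,
\[
(M_0(j),M_1(j))=
\begin{cases}
(aj,\ aJ),&0\le j\le J,\\
(a\max(J,j-J),\ a(j-J)),&(1+\eta)J\le j\le3J .
\end{cases}
\]
For the at most $\eta J$ integers in between, both $M_i(j)$ are $O(J)$. Consequently the positive and negative parts satisfy
\begin{equation}\label{EqTwo}
\sum_{j=0}^{3J}\big(M_1(j)-M_0(j)\big)_\pm\le\frac{aJ^2}2+O(\eta J^2+J).
\end{equation}
Let $v_{i,k}$ be the variance of $\tilde x_k$ in model $i$, and let $m_k=\min(v_{0,k},v_{1,k})$. With $N=r(3J+1)$ define
\[
F=\big\{\sqrt{m_k}\le\tilde x_k\le2\sqrt{m_k}\ \text{ for all }k\le N\big\}.
\]
On the $k$-th of these intervals, the density of $\tilde x_k$ in model $i$ is at least $e^{-2}(2\pi v_{i,k})^{-1/2}$. The coordinates $k>N$ have the same law in both models. If $P_i$ is the law of the data in model $i$, then \eqref{EqBlock} and \eqref{EqTwo} give
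\begin{align}
\int_F\min(dP_0,dP_1)&\ge\Big(\frac{e^{-2}}{\sqrt{2\pi}}\Big)^N\min_{i=0,1}\prod_{k\le N}\Big(\frac{m_k}{v_{i,k}}\Big)^{1/2}\notag\\
&\ge\exp\Big(-\frac{raJ^2}4-O(\eta J^2)-O_\eta(J)\Big).\label{EqOverlap}
\end{align}

\emph{The loss.}
Fix $k$ in block $J$. We have $S_0(J)=B_1(J)=aJ$, while $B_0(J),S_1(J)\le0$. In particular $\sqrt{m_k}/4\ge c_\eta e^{aJ/2}$ with some $c_\eta>0$. Given the data, $x_k$ is normal in model $i$ with mean $\pi_i\tilde x_k$, where $\pi_i=\gamma(k)^2/v_{i,k}$. By \eqref{EqBlock}, $\pi_0\le1/4$ and $\pi_1\ge3/4$ for large $J$.

Let $\hat x$ be any estimator. For every data point in $F$ there is an $i$ with $|\hat x_k-\pi_i\tilde x_k|\ge\sqrt{m_k}/4$. By symmetry of the normal law, $|\hat x_k-x_k|\ge\sqrt{m_k}/4$ then has conditional probability at least $1/2$ in model $i$. Therefore
\[
\max_{i=0,1}\PP_i\big(\norm{\hat x-x}\ge c_\eta e^{aJ/2}\big)\ge\frac14\int_F\min(dP_0,dP_1).
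\]
Given a large $t$, choose the smallest $J$ with $c_\eta e^{aJ/2}>t\sqrt{1+C_s}$. Then $J=2a^{-1}\log t+O_\eta(1)$, and \eqref{EqOverlap} yields
\[
\sup_{\mathcal M}\PP\big(\norm{\hat x-x}>tR\big)\ge\exp\Big(-\Big(\frac ra+O(\eta)\Big)(\log t)^2-O_\eta(\log t)\Big).
\]
Since $\kappa>r/a$, the first assertion follows by fixing $\eta$ small. For the second, use $R_\alpha(\hat x)\ge tR\,\PP(\norm{\hat x-x}>tR)^{1/\alpha}$ with $t=e^{\alpha/(2\kappa)}$, together with $\min_nR_\alpha(\xh n)\le C\sqrt{1+\alpha}\,R$ from Lemma~\ref{LemRisk}.
\end{proof}

\end{document}
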